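\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\relu}{ReLU}

\title{Polynomial-Width Propagation of Chaos for SGD with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field limit replaces a wide neural network by the law of a single neuron. General error
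bounds justify this only at widths exponential in the training time, and polynomial bounds for long
runs have required convexity or stability assumptions. We determine the worst-case width needed for
stochastic gradient descent with noisy labels. It is set by the \emph{variance budget}
\[
  \cV=\sum_{j=1}^n \E\,\Var_{\theta}\,h(\theta,x_j),
\]
the variance of a neuron's output across the infinite-width network, summed over the $n$ training
examples.

Under label noise of variance $s^2$, a two-layer network of width $N$ is within total variation
$\sqrt{\cV/(4Ns^2)}$ of $N$ independent neurons of the infinite-width network, jointly over the whole
run. This holds for any data, activation and neuronwise optimizer, and the resulting width $n/s^2$
is optimal for bounded neurons. For bounded activations it follows that SGD learns a target from
polynomially many noisy examples at infinite width if and only if it does so at all widths above a
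polynomial. The bound extends to residual networks with noisy streams, at a cost linear in depth.

When the hypotheses fail, the limit can be out of reach of every efficient algorithm. Without noise,
predicting an infinite-width $\tanh$ network is equivalent to $\#\mathsf P$. With noise but without
a bound on $\cV$, predicting an infinite-width ReLU network from Gaussian initialization is
$\mathsf{NP}$-hard.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Much of the theory of feature learning is carried out at infinite width. In the mean-field scaling
the neurons of a two-layer network become independent samples from a law that evolves during
training, a property known as \emph{propagation of chaos} \cite{mmn,chizatbach,yanghu}. A theorem
about this law applies to an actual network once we know how many neurons it takes to follow the
limit. Many targets of interest are learned only after a time polynomial in the input dimension $d$.
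The natural question is therefore whether polynomial width follows infinite width for polynomial
time.

\paragraph{How wide is wide enough?}
The standard argument runs the two networks side by side. Their outputs start $O(N^{-1/2})$ apart,
and Gr\"onwall's inequality lets the gap grow at least exponentially in the training time $\tau$
\cite{mmn,mmm}. At polynomial width this reaches no further than $\tau=O(\log d)$. The growth is
real, since training passes near saddles and a saddle amplifies small errors. Efforts to go beyond
logarithmic time have accordingly looked for conditions that limit the amplification
\cite{mahankali,gwb,glasgowbruna}.

\paragraph{Main result: noisy labels remove the exponential.}
We show that no such condition is needed when the labels are noisy. Take a bounded activation, train
both layers by SGD on $n$ examples, and suppose that the labels carry independent Gaussian noise of
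variance $s^2\le1$. Then any width
\[
  N\;\gg\;n(1+\tau)/s^2
\]
reproduces the infinite-width run in distribution (Theorem~\ref{thm:headline}). The bound does not
involve the dimension, the input distribution, the target, or the smoothness of the activation. The
algorithm is ordinary SGD, and the noise may be inverse-polynomially small.

The agreement extends to individual neurons. The two runs can be coupled so that, with high
probability, the finite network is at every step \emph{exactly} a random subsample of the infinite
one (Theorem~\ref{thm:coupling}).

\paragraph{Outside the hypotheses, infinite width is computationally powerful.}
The proof uses two facts: every average over neurons is observed through noise, and the variance of
a neuron's output stays polynomial. Theorem~\ref{thm:hard} shows that each is needed, whatever
method one uses to approximate the limit. An average observed without noise can count satisfying
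assignments exactly. A ReLU network with both layers trained can grow exponentially rare neurons
until they dominate its output, and this lets it solve maximum cut.

\paragraph{Relation to prior work.}
Dimension-free bounds with exponential dependence on time are due to Mei, Misiakiewicz and Montanari
\cite{mmm}. Mahankali et al.\ \cite{mahankali} and Glasgow, Wu and Bruna \cite{gwb} reach polynomial
times for single-index targets by using the local geometry of those problems. Glasgow and Bruna
\cite{glasgowbruna} obtain a bound uniform in time when the mean-field excess loss satisfies
$\int_0^\infty\mathcal L_t^{1/2}dt=O(\log d)$. With Langevin noise on the weights, bounds uniform in
time follow from convexity and logarithmic Sobolev inequalities \cite{chenrenwang}. In the other
direction, the width needed to follow the mean-field flow can be exponential \cite{identical}. These
works compare a finite network with a deterministic flow. We compare it with the infinite-width limit
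of the same stochastic algorithm, which is the limit of \cite{yanghu}. This isolates the effect of
width, and it is what allows us to drop the structural assumptions. For Bayesian networks, Vaintrob
and H\"anni \cite{vh} obtain an equivalence between infinite and polynomial width, also by
subsampling the limit.

Our main lemma has two known sources. Relative entropy taken with the independent system as its
first argument is a tool in the study of interacting diffusions; see Lacker \cite{lacker}. Noise on
the answers to adaptively chosen averages is the basic device of adaptive data analysis
\cite{dwork}, perfect generalization \cite{cummings} and replicability \cite{ilps}.
Lemma~\ref{lem:swap} is in substance that analysis, with the neurons in the role of the data set.
Our contribution is to recognize that label noise already makes SGD a procedure of this kind.

Yang and Hu \cite{yanghu} discuss the high cost of evaluating feature-learning limits, and
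Theorem~\ref{thm:hard} proves hardness for every method of evaluation. Its ReLU part combines the
hardness of finding a best neuron \cite{bach} with a quantitative form of the escape argument of
Chizat and Bach \cite{chizatbach}. A related effect underlies the polynomial-time convergence proved
by Wei et al.\ \cite{wei} for a flow that keeps reinitializing neurons. Computation by a prescribed
sequence of examples appears in \cite{crw}, and the role of precision in gradient learning is studied
in \cite{akmss}.

\paragraph{The engine: couple the residuals.}
A neuron feels the rest of the network only through the residuals $r=y-f(x)$. Two networks that see
the same inputs and residuals therefore move their neurons in the same way, however unstable the
motion is. We arrange for the finite and infinite networks to see the same residuals by letting their
label noises differ by the gap between their outputs. While this succeeds, the finite network is an
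independent sample from the infinite one, so the gap is a Monte Carlo error of variance $O(1/N)$.
Shifting a Gaussian by that amount costs relative entropy $O(1/(Ns^2))$, and these costs add over the
examples.

\paragraph{Assumptions and scope.}
The noise must be fresh each time an example is used. This is automatic for one-pass SGD on a noisy
regression problem. For repeated or noiseless data the algorithm has to supply it, for instance by
stochastic rounding (\S\ref{sec:extensions}). Our statements concern distributions: two runs fed
identical noisy labels may still separate. We do not claim that SGD stays near the population
gradient flow. We show that, above the stated width, it does so exactly when infinite-width SGD does.

\section{Setup}\label{sec:setup}

\subsection{Model and training}

A neuron with parameters $\theta$ computes a real number $h(\theta,x)$. The main example is
$h(\theta,x)=a\,\phi(w\cdot x)$ with $\theta=(a,w)$. At step $t$ a network of width $N$ computes
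\[
  f^N_t(x)=\frac1N\sum_{i=1}^N h(\theta_{i,t},x).
\]
Training consumes $n$ examples $(x_j,y^\circ_j)$, divided into consecutive nonempty batches
$I_0,\dots,I_{T-1}$. The examples may come from any process independent of the initialization and of
the noise below, such as i.i.d.\ sampling or a fixed list. For $j\in I_t$ the observed label and the
residual are
\[
  y_j=y_j^\circ+s\,\xi_j,\qquad r_j=y_j-f^N_t(x_j),
\]
where the $\xi_j$ are independent standard Gaussians. SGD on the squared loss, in the mean-field
scaling, is
\begin{equation}\label{eq:sgd}
  \theta_{i,t+1}=\theta_{i,t}+\frac{\eta}{|I_t|}\sum_{j\in I_t}r_j\,\nabla_\theta h(\theta_{i,t},x_j).
\end{equation}
The training time is $\tau=\eta T$. At a kink we fix a value for the derivative, with $\relu'(0)=0$.

\begin{definition}[Neuronwise rule]\label{def:rule}
A training rule is \emph{neuronwise} if there are i.i.d.\ \emph{seeds} $\omega_i\sim\rho$ and
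measurable maps $\Theta_t$, not depending on $N$, such that
\[
  \theta_{i,t}=\Theta_t\big(\omega_i;\,(x_j,r_j)_{j\in I_0\cup\dots\cup I_{t-1}}\big).
\]
\end{definition}

A seed holds the initial parameters of a neuron and any private randomness that it uses later. The
definition covers \eqref{eq:sgd}, momentum, Adam, weight decay, Langevin noise, frozen layers, and
clipping or projection applied to each neuron separately. It also covers any loss that is a function
of the residual.

\subsection{Infinite width and the variance budget}

The \emph{infinite-width run} uses the same maps $\Theta_t$, with residuals computed from
\[
  f^\infty_t(x)=\int h(\Theta_t(\omega),x)\,d\rho(\omega).
\]
Here and below we suppress the dependence of $\Theta_t$ on past inputs and residuals. The function
$f_t^\infty$ is random, since it depends on the data. We assume that the integrands are square
integrable and define
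\begin{equation}\label{eq:budget}
  \cV=\sum_{t<T}\sum_{j\in I_t}\E\,\Var_{\omega\sim\rho}\,h(\Theta_t(\omega),x_j),
\end{equation}
with the expectation taken over the infinite-width run. No finite network enters this definition.

An \emph{$N$-subsample} of the infinite-width run is obtained by drawing
$\omega_1,\dots,\omega_N\sim\rho$ independently of each other and of the run, and recording the
trajectories $(\Theta_t(\omega_i))_{t\le T}$. These neurons respond to the residuals but have no
effect on them.

\section{Main results}\label{sec:main}

We begin with the statement for the most familiar case.

\begin{theorem}[Polynomial width suffices]\label{thm:headline}
Let $h=a\,\phi(w\cdot x)$ with $|\phi|\le1$, and suppose that $\E a^2\le1$ at initialization,
$|y_j^\circ|\le1$ and $s>0$. Train both layers by \eqref{eq:sgd} with $\eta\le1$, and put
$V=1+\tau(1+s^2)$. For every $N$ the two runs can be coupled so that, for every test distribution
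$\mu$ and every $\delta>0$,
\begin{equation}\label{eq:headline}
  \Pp\Big(\norm{f^N_T-f^\infty_T}_{L^2(\mu)}>\delta\Big)
  \;\le\;\sqrt{\frac{nV}{4Ns^2}}+\frac{V}{N\delta^2}.
\end{equation}
Now take a family of such problems indexed by $d$, with targets $f^\star_d$ and test distributions
$\mu_d$, in which $n$, $s$ and $1/s$ are polynomially bounded. Say that a run \emph{learns} if
$\norm{f_T-f_d^\star}_{L^2(\mu_d)}\to0$ in probability as $d\to\infty$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},nosep,topsep=3pt]
\item The infinite-width run learns.
\item For some polynomial $N_0$, the run learns at every sequence of widths $N(d)\ge N_0(d)$.
\item The run learns at some sequence of widths with $N(d)/(V+nV/s^2)\to\infty$.
\end{enumerate}
\end{theorem}

\paragraph{From the equivalence to a coupling.}
Theorem~\ref{thm:headline} follows from a general coupling theorem together with the estimate
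$\cV\le nV$ (Lemma~\ref{lem:budget}).

\begin{theorem}[Exact subsampling]\label{thm:coupling}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},topsep=3pt]
\item \textup{(coupling)} Take any neuron $h$, any neuronwise rule and any $s>0$. The width-$N$ run
can be coupled with an $N$-subsample of the infinite-width run so that, with probability at least
\[
  1-\sqrt{\frac{\cV}{4Ns^2}},
\]
they have the same inputs, the same residuals and the same $N$ neurons at every step. In particular,
if $|h|\le1$ then the failure probability is at most $\sqrt{n/(4Ns^2)}$.
\item \textup{(optimality)} There are constants $c,C>0$ with the following property. For every $n$
and $s$ with $cn/s^2\ge C$, there are a run of \eqref{eq:sgd} on $n$ examples with
$h=\tanh(w\cdot x)$ and an input $x$ such that
\[
  \Pp\big(f^\infty_T(x)\ge\tfrac14\big)\ge0.95,\qquad
  \Pp\big(f^N_T(x)\le-\tfrac14\big)\ge\tfrac13\quad\text{for all }C\le N\le cn/s^2 .
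\]
\end{enumerate}
\end{theorem}

\paragraph{The converse.}
An \emph{instance} lists the batches, the clean labels, the step size, the weight decay and some test
inputs. All numbers are rationals written in unary, so an instance cannot rely on exponentially large
or exponentially precise data. A \emph{simulator} is a randomized polynomial-time algorithm that
outputs an estimate of $f_t^\infty(x)$ for every step $t$ and test input $x$. We require that, under
some coupling with the infinite-width run, all estimates are correct to within $1/100$ with
probability at least $3/4$. If $1/s$ and the neuron variances on the training and test inputs are
polynomial, Theorem~\ref{thm:coupling}(a) and Chebyshev's inequality show that a network of polynomial
width attains this accuracy.

\begin{theorem}[Hardness outside the hypotheses]\label{thm:hard}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},topsep=3pt]
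\item \textup{(no variance bound)} Let $h=a\relu(w\cdot x)$ with standard Gaussian initialization and
$s=1$, and train both layers by SGD with weight decay. If a simulator exists, then
$\mathsf{NP}\subseteq\mathsf{BPP}$.
\item \textup{(no noise)} Let $h=\tanh(w\cdot x)$, with $w$ initially uniform on $\{\pm1\}^d$, and
train by SGD with $s=0$. Computing $f_t^\infty(x)$ to within $1/100$ is polynomial-time Turing
equivalent to $\#\mathrm{SAT}$.
\item \textup{(noise only after a further layer)} Keep the neurons of \textup{(b)}, write $m(x)$ for
their average, and let the network output $\frac12(x_0+m(x))^2$ on the input $(x_0,x)$. Train by SGD
on the squared loss with $s=1$. If a simulator exists, then $\#\mathrm{SAT}$ can be solved in
randomized polynomial time.
\end{enumerate}
\end{theorem}

The three reductions are given in Appendices~\ref{app:relu} and~\ref{app:count}.

\section{Noisy averages}\label{sec:protocol}

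\subsection{Averaging protocols}

We prove the coupling in a form that also applies to other architectures and other sources of noise.
All spaces are standard Borel, and all maps and kernels are measurable.

\begin{definition}[Averaging protocol]\label{def:protocol}
An \emph{averaging protocol} has a seed law $\rho$ and $Q$ rounds. Round $q$ proceeds as follows.
\begin{enumerate}[nosep,topsep=3pt]
\item A message $X_q$ is drawn from a law determined by the earlier messages and replies. Write
$\cT_q=(X_1,R_1,\dots,R_{q-1},X_q)$.
\item The transcript $\cT_q$ determines a vector-valued \emph{query} $\psi_q\in L^2(\rho)$ and a
\emph{channel} $m\mapsto C_q(m)$, which assigns a probability law to each vector $m$.
\item The reply $R_q$ is drawn from $C_q(\hat m_q)$ at width $N$ and from $C_q(m_q)$ at infinite
width, where
\[
  \hat m_q=\frac1N\sum_{i=1}^N\psi_q(\omega_i),\qquad m_q=\int\psi_q\,d\rho .
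\]
\end{enumerate}
The seeds $\omega_1,\dots,\omega_N$ are drawn i.i.d.\ from $\rho$ once, before the first round. Let
$P_N$ and $P_\infty$ be the joint laws of the seeds and the complete transcript in the two cases. The
budget is $\cV=\sum_q v_q$, where $v_q=\E_{P_\infty}\int\norm{\psi_q-m_q}^2d\rho$.
\end{definition}

\subsection{The comparison lemma}

\begin{lemma}[Finite and infinite width]\label{lem:swap}
Suppose that one of the following conditions holds for all rounds, transcripts and vectors $m,m'$.
\begin{enumerate}[label=\textup{(\alph*)},topsep=3pt]
\item If $\KL(C_q(m)\Vert C_q(m'))\le\frac\kappa2\norm{m-m'}^2$, then
\[
  \KL(P_\infty\Vert P_N)\le\frac{\kappa\cV}{2N},\qquad
  \TV(P_\infty,P_N)\le\sqrt{\frac{\kappa\cV}{4N}} .
\]
\item If $\TV(C_q(m),C_q(m'))\le\Lambda\norm{m-m'}$, then $\TV(P_\infty,P_N)\le\Lambda\sqrt{Q\cV/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Monte Carlo error.} Under $P_\infty$ the transcript is generated without reference to the
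seeds. Given $\cT_q$, the vectors $\psi_q(\omega_i)$ are therefore i.i.d.\ with mean $m_q$, and
\begin{equation}\label{eq:mc}
  \E_{P_\infty}\norm{\hat m_q-m_q}^2=v_q/N .
\end{equation}

\emph{Part \textup{(a)}.} Apply the chain rule for relative entropy, revealing first the seeds and
then $X_1,R_1,X_2,\dots$ in order. The seeds have the same law under both measures, and each $X_q$
has the same conditional law. Only the replies contribute, so
\[
  \KL(P_\infty\Vert P_N)=\sum_q\E_{P_\infty}\KL\big(C_q(m_q)\,\Vert\,C_q(\hat m_q)\big)
  \le\frac\kappa2\sum_q\frac{v_q}{N}.
\]
Pinsker's inequality $\TV\le\sqrt{\KL/2}$ gives the second bound.

\emph{Part \textup{(b)}.} Run both versions with the same seeds. While their transcripts agree, use
the same message and couple the replies maximally. After a disagreement, continue them
independently. The two marginals are $P_N$ and $P_\infty$. The probability that the first
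disagreement occurs in round $q$ is at most
$\Lambda\,\E_{P_\infty}\norm{\hat m_q-m_q}\le\Lambda\sqrt{v_q/N}$, because up to that round the common
transcript is the infinite-width one. Sum over $q$ and apply Cauchy--Schwarz.
\end{proof}

\begin{remark}[Why no Gr\"onwall factor appears]
The order of the arguments in $\KL(P_\infty\Vert P_N)$ places every expectation under $P_\infty$,
where \eqref{eq:mc} is exact. We never have to estimate the dependence among the neurons of the
finite network, or the response of a neuron to a perturbed residual.
\end{remark}

\section{Two-layer networks}\label{sec:twolayer}

\subsection{The coupling}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}\textup{(a)}]
Use one round for each example. For $j\in I_t$ the message is $X_j=(x_j,y^\circ_j)$. Its conditional
law depends only on the earlier examples, since the example process is independent of the seeds and
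the noise. The query is $\psi_j(\omega)=h(\Theta_t(\omega),x_j)$, which is determined by the
transcript by Definition~\ref{def:rule}. The reply is the residual, so the channel is
\[
  C_j(m)=\mathcal N(y_j^\circ-m,\,s^2),\qquad
  \KL(C_j(m)\Vert C_j(m'))=\frac{(m-m')^2}{2s^2}.
\]
With these choices $P_N$ describes the width-$N$ run, $P_\infty$ describes the infinite-width run with
an $N$-subsample, and the budget is \eqref{eq:budget}. Apply Lemma~\ref{lem:swap}(a) with
$\kappa=s^{-2}$ and take a maximal coupling of $P_N$ and $P_\infty$. When the seeds and transcripts
agree, so do all the neurons $\Theta_t(\omega_i)$.
\end{proof}

\subsection{Bounding the budget}

A bounded activation does not make the neuron bounded, because its output weight is trained. The
next lemma controls that growth without any information about the first layer.

\begin{lemma}[Linear growth of the second moment]\label{lem:budget}
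Suppose that a block $u$ of the parameters satisfies $u\cdot\nabla_uh=h$ and $\norm{\nabla_uh}\le1$,
and is trained by \eqref{eq:sgd} with $\eta\le1$. Let $|y^\circ_j|\le1$, and let
$A_t=\int\norm{u_t}^2d\rho$ in the infinite-width run. Then, for all $x$ and all $t\le T$,
\[
  \int h(\Theta_t(\omega),x)^2d\rho\le A_t,\qquad \E A_t\le A_0+\tau(1+s^2).
\]
\end{lemma}

\begin{proof}
The hypotheses give $|h|\le\norm u$, which is the first claim. Expand the square in \eqref{eq:sgd}
and integrate over $\omega$. In the cross term,
$\int u\cdot\nabla_uh(\theta,x_j)\,d\rho=f_t^\infty(x_j)$. By convexity the quadratic term is at
most $\eta^2|I_t|^{-1}\sum_j r_j^2$. Since $\eta\le1$ and $r_j+f^\infty_t(x_j)=y_j$,
\[
  A_{t+1}\le A_t+\frac{\eta}{|I_t|}\sum_{j\in I_t}\big(2r_jf_t^\infty(x_j)+r_j^2\big)
  \le A_t+\frac{\eta}{|I_t|}\sum_{j\in I_t}y_j^2 .
\]
Finally, $\E y_j^2\le1+s^2$.
\end{proof}

\begin{remark}[ReLU networks]\label{rem:relu}
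Let $h=a\relu(w\cdot x)$ and $\norm x\le1$. If the output weights are frozen with $|a|\le1$, the lemma
applies with $u=w$. If both layers are trained by a rule that moves each neuron a total distance at
most $b$, then $|h|\le\norm\theta^2/2$ gives $\cV\le\frac n4\,\E(\norm{\theta_0}+b)^4$. This is
polynomial for sign descent, for per-neuron clipping, and for Adam with $\beta_1^2<\beta_2$, all of
which take steps of bounded length. Theorem~\ref{thm:hard}(a) shows that SGD with weight decay behaves
differently.
\end{remark}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}\textup{(b)}]
Put $K=\sqrt n/s$, so that $K\ge\sqrt{C/c}$. Let $w$ be uniform on $\{\pm1\}^2$, and take one step
with $\eta=1$ on a batch of $n$ copies of $x=(K,K)$ with clean label $3/K$. The mean noise in the
batch has standard deviation $1/K$. With probability at least $0.95$, the mean observed label $\bar y$
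therefore lies in $[1/K,5/K]$. We work on this event.

The preactivation $u=w\cdot x$ starts in $\{0,\pm2K\}$ and changes by $2K^2\bar r\sech^2u$, where
$\bar r$ is the mean residual. Suppose that $1/K\le|\bar r|\le2$. For large $K$, a neuron at $\pm2K$
keeps its sign, a neuron at $0$ takes the sign of $\bar r$, and all neurons end with $|u|\ge K$.

At infinite width $f_0^\infty(x)=0$, so $\bar r=\bar y\ge1/K$. Half of the neurons start at $0$, and
the others are split evenly between the two signs. Hence $f_1^\infty(x)\ge\frac12-2e^{-2K}\ge\frac14$.

At width $N$, let $\zeta$ be the mean of the $2N$ initial signs, and let $p$ be the fraction of
neurons at $0$. Then $f_0^N(x)=\zeta\tanh2K$. Since $10/K\le10\sqrt{c/N}$, the central limit theorem
gives $\Pp(\zeta\ge10/K)\ge0.45$ when $c$ is small and $C$ is large. The law of large numbers gives
$\Pp(\zeta-p\le-\frac13)\ge0.99$. These two events and the event for $\bar y$ hold together with
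probability more than $\frac13$. On their intersection $-1\le\bar r\le-1/K$, and so
$f_1^N(x)\le\zeta-p+2e^{-2K}\le-\frac14$.
\end{proof}

\subsection{Assembly of the equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:headline}]
Lemma~\ref{lem:budget} applies with $u=a$ and gives $\E A_t\le V$. Hence $\cV\le nV$. Use the coupling
of Theorem~\ref{thm:coupling}(a), and let $\hat f$ be the network formed by the $N$ subsampled neurons
at step $T$. Then $f^N_T=\hat f$ except with probability $\sqrt{nV/(4Ns^2)}$. The subsample is
independent of the infinite-width run, so
\[
  \E\norm{\hat f-f^\infty_T}^2_{L^2(\mu)}\le\frac{\E A_T}N\le\frac VN .
\]
Markov's inequality and a union bound give \eqref{eq:headline}.

If $N(d)/(V+nV/s^2)\to\infty$, the right side of \eqref{eq:headline} tends to zero for every fixed
$\delta$. At such widths the finite run learns if and only if the infinite run does. This gives
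(iii)$\Rightarrow$(i). Since $\tau\le n$, some polynomial $N_0$ exceeds $d\,(V+nV/s^2)$, which gives
(i)$\Rightarrow$(ii). For (ii)$\Rightarrow$(iii), take any sufficiently fast-growing widths.
\end{proof}

\section{Other sources of noise, and depth}\label{sec:extensions}

\subsection{Noise supplied by the algorithm}

The labels may be noiseless, and the data may be reused for any number of epochs, if the algorithm
randomizes the residual. Both randomizations below leave the expected gradient unchanged. As before,
$n$ counts examples with repetition.

\begin{proposition}[Sampling and rounding]\label{prop:other}
Let the labels be noiseless. The coupling of Theorem~\ref{thm:coupling}\textup{(a)} exists in each of
the following cases.
\begin{enumerate}[label=\textup{(\alph*)},topsep=3pt]
\item The network outputs a vector of logits, and the cross-entropy residual
$e_y-\operatorname{softmax}f(x)$ is replaced by $e_y-e_{\hat y}$ with
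$\hat y\sim\operatorname{softmax}f(x)$. The failure probability is at most $\sqrt{\cV/(8N)}$, where
the variances in $\cV$ are summed over the logits.
\item The residual $r$ is stochastically rounded to $s\lfloor r/s+U\rfloor$, with $s>0$ and a fresh $U$
uniform on $[0,1]$. The failure probability is at most $\sqrt{n\cV/(Ns^2)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Only the channel changes. In (a) the reply is $\hat y$. The relative entropy between two softmax laws
is a Bregman divergence of the log-sum-exp function, whose Hessian is at most $\frac12I$. So
Lemma~\ref{lem:swap}(a) applies with $\kappa=\frac12$. In (b), rounding $r$ and $r'$ with the same $U$
gives different results with probability at most $|r-r'|/s$. So Lemma~\ref{lem:swap}(b) applies with
$\Lambda=1/s$.
\end{proof}

\subsection{Residual networks}

Consider $L$ residual blocks of width $N$ acting on a stream in $\R^D$, where $D$ does not grow with
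$N$. We add noise to the stream in both passes:
\begin{align*}
  z^\ell&=z^{\ell-1}+\frac1N\sum_{i=1}^N u_i^\ell\,\phi(w_i^\ell\cdot z^{\ell-1})+s\,\xi^\ell,\\
  g^{\ell-1}&=g^\ell+\frac1N\sum_{i=1}^N(u_i^\ell\cdot g^\ell)\,
     \phi'(w_i^\ell\cdot z^{\ell-1})\,w_i^\ell+s\,\norm{g^\ell}\,\tilde\xi^\ell .
\end{align*}
Here $z^0$ is the input, $g^L$ is the gradient of an arbitrary loss at $z^L$, and
$\xi^\ell,\tilde\xi^\ell$ are fresh standard Gaussian vectors. At $s=0$ this is backpropagation. The
tuples $(u_i^\ell,w_i^\ell)_{\ell\le L}$ are initialized i.i.d.\ over $i$. Each neuron is updated by a
rule that depends on its own history and on the vectors $z$ and $g$, as SGD and Adam do. At infinite
width the two averages become expectations.

\begin{theorem}[Deep networks]\label{thm:deep}
Let $|\phi|,|\phi'|\le1$. Suppose that $\E\norm{u^\ell}^4$ and $\E\norm{w^\ell}^4$ are at most $A^4$
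throughout the infinite-width run, where $A\ge1$. Over $n$ examples, the width-$N$ network can be
coupled with an $N$-subsample of the infinite-width network so that all activations $z^\ell$, all
gradients $g^\ell$ and all neurons agree, except with probability
\[
  \frac{A^2}{s}\sqrt{\frac{nL}{2N}} .
\]
\end{theorem}

\begin{proof}
Let the seed $\omega_i$ contain the $i$th neuron of every block. Each example takes $2L$ rounds, all
with the channel $\mathcal N(m,s^2I)$. The forward query is $u^\ell\phi(w^\ell\cdot z^{\ell-1})$, and
its reply $R$ determines $z^\ell=z^{\ell-1}+R$. The backward query is
\[
  \frac{u^\ell\cdot g^\ell}{\norm{g^\ell}}\,\phi'(w^\ell\cdot z^{\ell-1})\,w^\ell,
\]
taken to be zero if $g^\ell=0$, and its reply determines $g^{\ell-1}=g^\ell+\norm{g^\ell}R$. Thus both
streams are functions of the transcript, and each neuron is a function of its seed and the
transcript. The two queries have second moments at most $A^2$ and $A^4$. Hence $\cV\le2nLA^4$, and
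Lemma~\ref{lem:swap}(a) applies with $\kappa=s^{-2}$.
\end{proof}

Test predictions are covered by counting them among the $n$ examples. If each neuron moves a total
distance at most $b$, one may take $A=A_0+b$, where $A_0\ge1$ is the corresponding bound at
initialization. For optimizers with bounded steps the required width is thus polynomial in the number
of steps and linear in depth.

\section{Discussion}\label{sec:discussion}

\paragraph{Why the noise must be shared.}
Label noise reaches all neurons through one number, the residual, and an error in the network's
output reaches them in the same way. A single shift of size $N^{-1/2}$ therefore hides the error, at a
cost of order $1/N$. Independent Langevin noise on the weights would need $N$ such shifts, and the
total cost would not tend to zero with the width.

\paragraph{The population flow.}
Let $\bar f$ be the prediction of the deterministic mean-field flow at time $\tau$. By
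\eqref{eq:headline}, finite-width SGD is close to $\bar f$ whenever infinite-width SGD is, provided
that $N\gg V+nV/s^2$. To justify the flow for this algorithm it is enough to control the sampling and
step-size errors at infinite width. In particular, if following the flow requires exponential width
when $\tau$, $s$ and $1/s$ are polynomial, then it also requires exponentially many examples at
infinite width.

\paragraph{What remains open.}
We do not treat repeated passes over labels whose noise is drawn only once, unless the algorithm
randomizes as in Proposition~\ref{prop:other}. Nor do we treat fully connected networks with two
adjacent wide layers. Their neurons also interact through hidden kernels, which label noise does not
mask, and Theorem~\ref{thm:hard}(c) shows that an unmasked average can be a real obstruction.
Finally, the $\#\mathsf P$-hardness proof uses sign initialization, a prescribed order of examples and
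an unstable step size. We do not know whether it extends to gradient flow from Gaussian
initialization.

\appendix

\section{Rare ReLU neurons solve maximum cut}\label{app:relu}

We prove Theorem~\ref{thm:hard}(a). Weight decay will shrink every neuron unless the graph has a large
cut. If it has one, the few neurons that start near that cut grow until they are visible in the
output.

\subsection{Construction}

Take a graph with $m$ vertices, none isolated, and $d$ edges, together with an integer $2\le k\le d$.
Deciding whether some cut has at least $k$ edges is $\mathsf{NP}$-complete \cite{gjs}. We may assume
that $d$ is large. Orient the edges, and let $x_j\in\{0,\pm1\}^d$ be the signed incidence vector of
vertex $j$. For $\sigma\in\{\pm1\}^m$, the quantity $\norm{\sum_j\sigma_jx_j}^2$ is four times the size
of the cut $\sigma$. By convexity,
\[
  \Gamma:=\max_{\sigma\in[-1,1]^m}\Big\lVert\sum_j\sigma_jx_j\Big\rVert
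  =2\sqrt{\text{maximum cut}}\le2\sqrt d .
\]
Set
\[
  \gamma=\frac1{4d},\qquad \beta=\delta=\frac1{64d^2},\qquad Y=T=d^5 .
\]
Since $2\sqrt k-2\sqrt{k-1}\ge4\gamma$, some integer multiple $\lambda$ of $\gamma$ satisfies
$2\sqrt{k-1}+\gamma\le\lambda\le2\sqrt k-\gamma$. In particular $2\le\lambda\le2\sqrt d$.

Every batch consists of the $2m$ points $\pm x_j$, each with clean label $Y$. These points are also
the test inputs, and their norms sum to at most $4d$. We run $T$ steps of SGD with
$\eta=2m\beta/Y$ and weight decay, namely
\begin{equation}\label{eq:relu-step}
  \theta'=(1-\beta\lambda)\theta+\beta\sum_x\frac{r(x)}Y\nabla_\theta h(\theta,x).
\end{equation}
We will use the relations
\[
  \norm{\nabla_\theta h}\le\norm x\norm\theta,\qquad \theta\cdot\nabla_\theta h=2h,\qquad
  |h|\le\tfrac12\norm x\norm\theta^2 .
\]

With probability $1-o(1)$ all $2mT$ noise variables have absolute value at most
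$\delta Y/2=d^3/128$. We work on this event. Call step $t$ \emph{quiet} if
$|f_t^\infty(x)|\le\delta Y/2$ on the batch. In a quiet step $|r(x)/Y-1|\le\delta$, and
\eqref{eq:relu-step} becomes
\begin{equation}\label{eq:quiet}
  \theta'=(1-\beta\lambda)\theta+\beta\,(v\cdot w,\;av)+\beta e,\qquad
  v=\sum_j\sign(w\cdot x_j)\,x_j,
\end{equation}
where $\norm v\le\Gamma$ and $\norm e\le4d\delta\norm\theta=\gamma\norm\theta/4$.

\subsection{The two cases}

\emph{No cut of size $k$.} Here $\Gamma\le\lambda-\gamma$. Since
$\norm{(v\cdot w,av)}\le\Gamma\norm\theta$, a quiet step does not increase the norm of any neuron. By
induction every step is quiet, and at all times
\[
  |f_t^\infty(x)|\le\tfrac12\sqrt d\,(d+1)\le d^2 .
\]

\emph{A cut of size at least $k$.} Here $\Gamma\ge\lambda+\gamma$. Suppose that all $T$ steps are
quiet. We derive incompatible bounds on $M_t=\int\norm{\theta_t}^2d\rho$.

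For the upper bound, square \eqref{eq:relu-step} and integrate. Using $|r(x)/Y|\le2$ and
$\lambda\ge2$,
\[
  M_{t+1}\le(1-\beta\lambda)M_t+8\beta\sum_x|f_t^\infty(x)|+\beta^2(8d)^2M_t
  \le(1-\beta)M_t+8\beta m\delta Y .
\]
Hence $M_T\le d+1+8m\delta Y$, which is polynomial in $d$.

For the lower bound, let $\sigma^*$ be a maximum cut and put $v^*=\sum_j\sigma_j^*x_j$. Flipping one
sign cannot increase $\norm{v^*}$, so
$\sigma_j^*\,x_j\cdot v^*\ge\norm{x_j}^2\ge\norm{x_j}$. Let $q=(1,v^*/\Gamma)/\sqrt2$, decompose
$\theta=\alpha q+\theta_\perp$ orthogonally, and consider the cone
\[
  \mathcal C=\{\theta:\ \alpha>0,\ \norm{\theta_\perp}\le\gamma\alpha\}.
\]
On $\mathcal C$ we have
\[
  \sigma_j^*\,x_j\cdot w\ge\alpha\norm{x_j}\Big(\frac1{\sqrt2\,\Gamma}-\gamma\Big)>0,
\]
so $v=v^*$ in \eqref{eq:quiet}. The symmetric linear map $(a,w)\mapsto(v^*\cdot w,av^*)$ has
eigenvalue $\Gamma$ on $q$, and eigenvalues $0$ and $-\Gamma$ on $q^\perp$. Also
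$\beta(\lambda+\Gamma)\le1$, and $\norm e\le\gamma\alpha/2$ on $\mathcal C$. Therefore
\[
  \alpha'\ge(1+\beta\gamma/2)\,\alpha,\qquad
  \norm{\theta_\perp'}\le(1-\beta\lambda)\gamma\alpha+\beta\gamma\alpha/2\le\gamma\alpha .
\]
A neuron in $\mathcal C$ thus stays in $\mathcal C$ and grows geometrically. At initialization, the
event $\{\alpha\ge1,\ \norm{\theta_\perp}\le\gamma\}$ has probability $e^{-O(d\log d)}$ or more, as
one sees by confining each of the $d$ coordinates of $\theta_\perp$ to
$[-\gamma/\sqrt d,\gamma/\sqrt d]$. Since $\beta\gamma T=d^2/256$,
\[
  M_T\ge e^{-O(d\log d)}(1+\beta\gamma/2)^{2T}=e^{\Omega(d^2)} .
\]
This contradicts the upper bound. Some step is therefore not quiet, and some prediction exceeds
$d^3/128$ in absolute value.

A simulator distinguishes the two cases with probability at least $3/4-o(1)$. This proves
Theorem~\ref{thm:hard}(a). \qed

\section{Exact averages count}\label{app:count}

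We prove Theorem~\ref{thm:hard}(b) and (c). Each neuron will test one assignment. A first phase of
training writes a difference of two counts into the output, where it is exponentially small. A second
phase amplifies it.

\subsection{Construction}

Let $\Phi_+$ and $\Phi_-$ be CNF formulas on the same $k_0$ variables, with no variable repeated in a
clause, and write $\#\Phi$ for the number of satisfying assignments. It suffices to compute the sign
of $\#\Phi_--\#\Phi_+$. Indeed, the condition that an assignment, read in binary, is less than a given
integer has a CNF of polynomial size, so binary search then solves $\#\mathrm{SAT}$.

Introduce ten new variables and put $k=k_0+10$. Add all ten as positive literals to every clause of
$\Phi_+$, and as negative literals to every clause of $\Phi_-$. No assignment now violates clauses of
both formulas. Let $m$ be the total number of clauses.

The weights are $w=(v_1,v_2,z_0,z_1,\dots,z_k)$. A neuron represents the assignment in which variable
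$i$ is true when $z_i=z_0$ at initialization. For a clause with literal signs $\epsilon_i$, define a
vector $c$ by
\[
  c\cdot w=\sum_{i\text{ in the clause}}(\epsilon_iz_i+z_0).
\]
Then $\norm c_1\le2k$. At initialization $c\cdot w=0$ if the neuron violates the clause, and
$|c\cdot w|\ge2$ otherwise. Let $e=(1,1,0,\dots,0)$. With $C$ a large absolute constant, set
\[
  M=C(m+k),\qquad Y=kM,\qquad K=Y^2,\qquad \eta=3/K^2,\qquad u=K\,e\cdot w .
\]

Batches have size one. We first present, for each clause of $\Phi_\pm$, the input $Mc+Ke$ with label
$\pm Y$. We then present the \emph{probe} input $Ke$ with label $0$, a total of $2k+2$ times. The probe
is also the test input.

For part (c) we allow the step size to vary. We assume only that each step uses some $\eta_t$ with
$\kappa_t:=2K^2\eta_t\in[5.95,6.05]$. A step on the input $x$ with residual $r$ then changes $u$ by
$\kappa_t\,r\sech^2(w\cdot x)$.

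\subsection{The clause phase}

Call a step \emph{saturated} for a neuron if $|w\cdot x|\ge M$. All inputs, and all the vectors $Mc$,
have squared norm at most $3K^2$. All residuals have absolute value at most $Y+1$. A saturated step
therefore changes $u$, and each form $Mc\cdot w$, by at most $37(Y+1)e^{-2M}$. For large $C$, all the
saturated steps of the run together change each of these quantities by at most $e^{-M}$.

By induction on the steps, the neurons fall into three classes.
\begin{itemize}[topsep=3pt]
\item A neuron with $v_1=v_2$ has $|u|\ge2K-1$ and $|Mc\cdot w|\le2Y+1$. Every step of both phases is
saturated for it. These neurons have mass $\frac12$, split evenly between the two signs of $u$.
\item A neuron with $v_1\ne v_2$ is \emph{live} as long as it has satisfied every clause presented.
It has $|u|\le e^{-M}$, and every step so far has been saturated for it, because a satisfied clause
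gives $|w\cdot x|\ge2M-1$.
\item A live neuron is \emph{marked} at the first clause that it violates. At that step
$|w\cdot x|\le2e^{-M}$, and the residual has the sign of the label and size at least $Y-1$. So $u$
moves by at least $5.5Y$ in the direction of the label. Each form $Mc\cdot w$ changes by at most
$\eta_t(Y+1)\cdot4Y^2\le1$. From then on $|u|\ge5Y$ and $|Mc\cdot w|\le2Y+2$, so every later step is
saturated.
\end{itemize}

After the last clause, the neurons marked with sign $\pm$ have mass
$p_\pm=2^{-k-1}(2^{k_0}-\#\Phi_\pm)\le2^{-11}$. The live neurons have mass $p\in[0.499,0.5]$. Put
\[
  \Delta=p_+-p_-=2^{-k-1}(\#\Phi_--\#\Phi_+),\qquad |\Delta|<0.001 .
\]

\subsection{The probe phase}

Restart the clock at the first probe, and write $f_t$ for the prediction at $Ke$. Each live neuron
evolves by $u\mapsto u-\kappa_tf_t\sech^2u$, and
\[
  \Big|f_t-\Delta-\int_{\mathrm{live}}\tanh u\,d\rho\Big|\le e^{-M}.
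\]
Compare this with the scalar recursion
\[
  U_0=0,\qquad F_t=\Delta+p\tanh U_t,\qquad U_{t+1}=U_t-\kappa_tF_t\sech^2U_t .
\]
Let $\varepsilon_t$ be the largest value of $|u-U_t|$ among the live neurons, so that
$\varepsilon_0\le e^{-M}$. The functions $\tanh$ and $\sech^2$ are $1$-Lipschitz and $|F_t|\le1$.
Therefore
\[
  |f_t-F_t|\le\tfrac12\varepsilon_t+e^{-M},\qquad
  \varepsilon_{t+1}\le10.1\,\varepsilon_t+6.05\,e^{-M}.
\]
Hence $\varepsilon_t\le17^te^{-M}$. For large $C$ we get $|f_t-F_t|\le0.005$ for all $t\le2k+2$.

By the mean value theorem, for some $\tilde U$ between $U_t$ and $U_{t+1}$,
\[
  F_{t+1}=F_t\big(1-\kappa_t\,p\sech^2U_t\,\sech^2\tilde U\big).
\]
If $|F_t|\le0.035$, then $|U_t|\le0.073$ and $|\tilde U|\le0.285$. Since $\sech^2y\ge1-y^2$, the factor
in parentheses is then at most $-1.7$. Starting from $F_0=\Delta$, the sequence thus alternates in sign
and grows by a factor of at least $1.7$ at each step until it leaves $[-0.035,0.035]$. If
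$\Delta\ne0$, then $|\Delta|\ge2^{-k-1}$ and it leaves by step $2k+2$. If $\Delta=0$, it is
identically zero.

Suppose that we are given estimates of the $f_t$ to within $0.01$. They are within $0.015$ of the
$F_t$. If none exceeds $0.02$ in absolute value, then $\Delta=0$. Otherwise let $t$ be the first step
at which one does. All earlier $|F_{t'}|$ are at most $0.035$, and the estimate at step $t$ has the
sign of $F_t$, which is $(-1)^t\sign\Delta$. This recovers the sign of $\#\Phi_--\#\Phi_+$.

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\textup{(b)}]
The construction with $\eta_t=\eta$ reduces $\#\mathrm{SAT}$ to prediction. For the converse, compute
the residuals one after another. Given approximations to the earlier residuals, the output of each of
the $2^d$ possible neurons can be evaluated to polynomially many bits in polynomial time. After a
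shift and a rescaling, the sum of these values is a $\#\mathsf P$ function, so a $\#\mathrm{SAT}$
oracle provides the next prediction. Inputs, labels and the step size are polynomially bounded, and
$\tanh$ has bounded first and second derivatives. Each step therefore multiplies the largest error in
a weight by at most a polynomial factor. Polynomially many bits of working precision suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\textup{(c)}]
Replace each example $(x,y)$ of the construction by the input $(x_0,x)=(-y,x)$ with clean label
$-Y^3$, and use the step size $\eta/Y^3$. Write $G=\frac12(m(x)-y)^2\le Y^2$ for the output and $\xi$
for the label noise. By the chain rule a neuron moves by
\[
  \frac{\eta}{Y^3}\,(-Y^3+\xi-G)\,(m(x)-y)\sech^2(w\cdot x)\,x
  =\eta\Big(1+\frac{G-\xi}{Y^3}\Big)(y-m(x))\sech^2(w\cdot x)\,x .
\]
This is the noiseless step with a perturbed step size. For large $C$, with probability at least $0.99$
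all noise variables satisfy $|\xi|\le Y^2$, and then every $\kappa_t$ lies in $[5.95,6.05]$. On this
event the analysis above applies to $m$.

Take $(2,Ke)$ as the test input. The map $m\mapsto\frac12(2+m)^2$ has slope at least $1$ on $[-1,1]$,
so a prediction correct to within $0.01$ determines $m(Ke)$ to within $0.01$. A simulator thus gives
the sign of $\Delta$ with probability at least $0.74$. Repetition and binary search solve
$\#\mathrm{SAT}$.
\end{proof}

\end{document}
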